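# A SHORT PROOF OF THE CORRECTED KONG–XIA EXPANSION FOR TRIMMED SINGLE-INDEX QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

The index vector of a single-index quantile model can be estimated by alternating between local linear fits and a linear quantile regression. Kong and Xia (2012, *Econometric Theory* 28, 730–768) stated that one round of this algorithm acts, almost surely and uniformly over a shrinking set of starting values, as a linear contraction plus a sample mean. We show that their formula for the sample mean cannot hold, correct it, and give a short proof of the expansion over their entire range of bandwidths and starting values. We assume Lipschitz smoothness, nondegeneracy, bounded covariates, and trimming of the fitting points. The last two restrictions are used in the original proof but not listed among its conditions. The argument rests on first-order conditions and two classical probability inequalities, and needs no Bahadur representation or chaining. Asymptotic normality of the estimated index follows, with a corrected covariance.

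## 1. INTRODUCTION

Regression quantiles (Koenker and Bassett, 1978) describe how covariates act on each part of a response distribution, and a single-index structure keeps their nonparametric estimation one-dimensional. Fix $0<\tau<1$, and put $\rho(t)=|t|+(2\tau-1)t$ and $\varphi(t)=2\tau-2I(t\le0)$. The model is

$$
Y=Q(X)+\varepsilon,\qquad Q(x)=m(\theta_0^\top x),\qquad \mathrm E\{\varphi(\varepsilon)\mid X\}=0, \tag{1}
$$

where $X\in R^d$, $d\ge2$, the link $m$ is unknown, and $\theta_0$ belongs to the unit sphere $\Theta$.

For the conditional mean, an alternating estimator was proposed by Xia, Tong, Li, and Zhu (2002) and analyzed by Xia (2006). Quantile versions are due to Wu, Yu, and Yu (2010) and to Kong and Xia (2012), hereafter KX. Ma and He (2016) and Zhao, Lian, and Liang (2017) studied spline estimators, while Van Keilegom and Carroll (2007) and Lee, Mammen, and Park (2010) treated other forms of backfitting with nonsmooth criteria.

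The main result of KX, their Theorem 4.1, is an almost sure expansion of one round of the algorithm from a starting value that need not be root-$n$ consistent. Its proof uses ten auxiliary lemmas, two recursive partitioning arguments, the uniform Bahadur representation of Kong, Linton, and Xia (2010), and bounds for double sums from Xia (2006). We know of no other proof.

Much of that work serves to expand the local fits and carry their errors into the update of the index. This can be avoided. The first-order condition for a local intercept says that the weighted residual scores in its window sum to almost zero. The covariates in that window may therefore be centered at any point. If they are centered at their conditional mean weighted by the error density, the error of the local fit cancels to first order, and only its size is needed. Moreover, the scores are mixtures of indicators of intersections of half-spaces, so one inequality of Vapnik and Chervonenkis controls them all.

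Several ingredients are borrowed. The weighted centering is the projection familiar from Ma and He (2016) and Zhao et al. (2017), and the same weights appear in Lee et al. (2010). The description of a regression quantile by its interpolated points and residual signs is due to Koenker and Bassett (1978) and was used for local fits by Chaudhuri (1991). Like KX, we follow Pollard (1991) in locating a minimizer by convexity.

What we prove is a corrected theorem, because the published formula is false (see the Remark in Section 3). It retains the leave-two-out fits, the almost sure and uniform conclusion, and the original bandwidths and starting values. It assumes bounded covariates and trimmed fitting points, as the original proof does implicitly, together with the smoothness and nondegeneracy conditions of Section 3. We make no claim for unbounded covariates or for the untrimmed algorithm.

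Section 2 defines the algorithm and Section 3 gives the conditions and results. The proofs are in the Appendix.

## 2. THE ALGORITHM AND ITS INGREDIENTS

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Write $X_{ij}=X_i-X_j$ and $K_h(\cdot)=K(\cdot/h)/h$. Given a current value $\vartheta\in\Theta$, let $(\hat a_j^i,\hat b_j^i)$ be any minimizer of

$$
\sum_{l\ne i,j}K_h(\vartheta^\top X_{lj})\,\rho(Y_l-a-b\,\vartheta^\top X_{lj}). \tag{2}
$$

The update $\vartheta'$ is any minimizer over $\Theta$ of

$$
F(\theta)=\frac1{n^2}\sum_{i,j}c(X_j)K_h(\vartheta^\top X_{ij})\,\rho(Y_i-\hat a_j^i-\hat b_j^i\theta^\top X_{ij})+\frac12\{\vartheta^\top(\theta-\vartheta)\}^2, \tag{3}
$$

where $c$ is a trimming weight. Our results also hold if $F$ is minimized over $R^d$ and the minimizer is then normalized.

### 2.1. Starting Value

We let $\vartheta$ range over
$$
\Theta_n=\{\vartheta\in\Theta:|\vartheta-\theta_0|\le\varrho_n\},
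$$
where $\varrho_n$ is any deterministic sequence tending to zero. KX take $\varrho_n$ to be their almost sure rate for the average derivative estimator of Chaudhuri, Doksum, and Samarov (1997). In particular, $\varrho_n$ may be much larger than $h$.

### 2.2. Trimming

The weight $c\ge0$ is Lipschitz and vanishes outside a compact subset $\mathcal D$ of the support of $X$. KX display (3) with $c\equiv1$. However, their expansion (A.14) of the local fits divides by the index density, and so applies only where that density is bounded away from zero.

Some safeguard is necessary. Take $c\equiv1$, $X$ uniform on $[0,1]^6$, $\vartheta=\theta_0\propto(1,\dots,1)^\top$, and $h=n^{-1/5}$. The index density is proportional to $u^5$ near zero, so an interval of length comparable to $h$ near $(nh)^{-1/5}$ has probability of order $1/n$. With probability bounded away from zero, some pair $i\ne j$ thus has positive weight in (3) while all weights in (2) vanish. Every $(a,b)$ then minimizes (2). Choosing $a=Y_i\mp b|X_{ij}|$ with $b$ large drives $\vartheta'$ toward $\pm X_{ij}/|X_{ij}|$, and one of these points is far from $\theta_0$.

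## 3. ASYMPTOTIC PROPERTIES OF THE ITERATES

Let $f$ and $f_\vartheta$ be the densities of $X$ and $\vartheta^\top X$, and put $U=\theta_0^\top X$. For a function $\psi$ of the covariates, define

$$
\langle\psi\rangle_\vartheta(u)=\int_{\vartheta^\top z=u}\psi(z)f(z)\,dz=f_\vartheta(u)\,\mathrm E\{\psi(X)\mid\vartheta^\top X=u\}.
$$

The subscript is dropped when $\vartheta=\theta_0$. Let $\|\psi\|$ be the sum of the supremum norm and the Lipschitz constant of $\psi$ on the support of $X$.

**Condition 1.** The density $f$ is bounded and has bounded support. On a neighborhood of $\{\theta_0\}\times\theta_0^\top\mathcal D$, the function $f_\vartheta(u)$ is bounded away from zero, and $\langle\psi\rangle_\vartheta(u)$ is Lipschitz in $(\vartheta,u)$ with constant $C\|\psi\|$ for every Lipschitz $\psi$.

**Condition 2.** The conditional density $f_\varepsilon(t\mid x)$ is bounded, and is Lipschitz in $(t,x)$ for $t$ near zero. The function $g(x)=2f_\varepsilon(0\mid x)$ is bounded away from zero.

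**Condition 3.** The derivative $m'$ is Lipschitz near $\theta_0^\top\mathcal D$, and $\mathrm E\{c(X)m'(U)^2\}>0$.

**Condition 4.** The kernel $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$.

**Condition 5.** $nh^4\to\infty$ and $nh^5=O(\log n)$.

Conditions 4 and 5 are those of KX. Conditions 2 and 3 correspond to their Conditions 2, 3, and 7, with the smoothness of $f_\varepsilon$ read jointly in $(t,x)$ and with identification made explicit. Their Conditions 6, 7′, and 8 are not needed. Condition 1 supplies two kinds of regularity that their proof uses: their Lemma 4.12 treats the covariates as bounded, and their Lemmas 4.6, 4.9, and 4.10 differentiate $\langle\psi\rangle_\vartheta$ for particular $\psi$.

Condition 1 holds if the support is a convex body, $f$ is Lipschitz on it, and $\mathcal D$ is a compact set of interior points at which $f>0$. Indeed, changing $(\vartheta,u)$ by $t$ moves the relevant part of the hyperplane rigidly by $O(t)$. This changes $\psi f$ by $O(\|\psi\|t)$, except at points within $O(t)$ of the boundary. Those points lie between two dilations of the support, with ratios $1\pm O(t)$, about a point of the hyperplane near $\mathcal D$. They therefore have surface measure $O(t)$. Convexity is unnecessary if $f$ is Lipschitz on all of $R^d$.

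Writing $z^{\otimes2}=zz^\top$, define

$$
\xi(u)=\frac{\langle gX\rangle(u)}{\langle g\rangle(u)},\qquad V(u)=\big\langle g\,\{X-\xi(u)\}^{\otimes2}\big\rangle(u),
$$

$$
A=\mathrm E\{c(X)m'(U)^2V(U)\},\qquad B=\mathrm E\big[c(X)m'(U)^2\langle g\rangle(U)\{X-\xi(U)\}^{\otimes2}\big],
$$

$$
w(X)=m'(U)\langle c\rangle(U)\{X-\xi(U)\},\qquad T_n=\frac1n\sum_{i=1}^n\varphi(\varepsilon_i)w(X_i),
$$

with $w(X)=0$ when $U\notin\theta_0^\top\mathcal D$. Finally, put

$$
H=A+B+\theta_0\theta_0^\top,\qquad \omega_n=n^{-11/20}+(nh^2)^{-1}=o(n^{-1/2}).
$$

**THEOREM 3.1 (One round of the algorithm).** *Under Conditions 1–5, $H$ is positive definite and all eigenvalues of $\Sigma_1=H^{-1}B$ lie in $[0,1)$. Almost surely, uniformly over $\vartheta\in\Theta_n$ and over all choices of minimizers in (2) and (3),*

$$
\vartheta'-\theta_0=\Sigma_1(\vartheta-\theta_0)+H^{-1}T_n+O\big(|\vartheta-\theta_0|^2+n^{-1/10}|\vartheta-\theta_0|+\omega_n\big). \tag{4}
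$$

*In particular, $\vartheta'-\theta_0=(\Sigma_1+a_n)(\vartheta-\theta_0)+H^{-1}T_n+o(n^{-1/2})$, with $a_n=o(1)$ and both small terms uniform.*

**Remark (The published formula).** In place of $H^{-1}T_n$, KX have

$$
\mathcal E_n=(S_2+\theta_0\theta_0^\top)^{-1}\frac1n\sum_i\varphi(\varepsilon_i)m'(U_i)f_{\theta_0}(U_i)\{\mathrm E(X\mid U=U_i)-X_i\},
$$

where $S_2=\mathrm E\{m'(U)^2\Omega(X)\}$ and $\Omega(x)=\mathrm E\{g(X)(X-x)^{\otimes2}\mid U=\theta_0^\top x\}$. This cannot be right, whether or not one trims. Doubling $X$, $Y$, and $h$, with the trimming weights carried along, leaves $\vartheta'$ unchanged. It also leaves the sum in $\mathcal E_n$ unchanged, but doubles $S_2$. Since $S_2\theta_0=0$ and the sum is orthogonal to $\theta_0$, it halves $\mathcal E_n$. The two expansions at $\vartheta=\theta_0$ would force $\mathcal E_n=o(n^{-1/2})$, contrary to the central limit theorem.

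Setting $c\equiv1$ formally in (4) shows what has changed. The matrix $S_2$ acquires a factor $f_{\theta_0}(U)$ inside the expectation, the conditional mean of $X$ is weighted by $g$, and the sign of the sum is reversed.

**THEOREM 3.2 (The estimated index).** *Under Conditions 1–5, let $\theta^{(k)}$ be the successive updates from any $\theta^{(0)}\in\Theta_n$, and put $A_0=A+\theta_0\theta_0^\top$. There is a constant $C_*$ such that, almost surely,*

$$
\sup_{k\ge C_*\log n}\big|\theta^{(k)}-\theta_0-A_0^{-1}T_n\big|=O(\omega_n).
$$

*If $\hat\theta$ is a measurable choice of such an iterate, or of a limit point of the iterates, then*

$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}N\big(0,\;4\tau(1-\tau)A_0^{-1}\,\mathrm E\{w(X)^{\otimes2}\}\,A_0^{-1}\big).
$$

Thus all late iterates agree up to $o(n^{-1/2})$. This is the sense in which the expansion gives convergence of the algorithm; it does not assert a limit in $k$ for fixed $n$. The covariance involves $A_0$ rather than $H$ because iteration contributes a factor $(I-\Sigma_1)^{-1}$, which is missing from Theorem 4.2 of KX.

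**THEOREM 3.3 (The estimated link).** *Assume Conditions 1–5. Fix $x\in\mathcal D$, put $u_0=\theta_0^\top x$, and suppose that $m''$ is Lipschitz near $u_0$. Let $\hat a(x)$ be the intercept of the full-sample local linear quantile fit at $x$, with index $\hat\theta$ as in Theorem 3.2. Then*

$$
\sqrt{nh}\Big\{\hat a(x)-m(u_0)-\frac{h^2}2m''(u_0)\int v^2K(v)\,dv\Big\}\xrightarrow{D}N\Big(0,\;\frac{4\tau(1-\tau)f_{\theta_0}(u_0)\int K^2}{\langle g\rangle(u_0)^2}\Big).
$$

## APPENDIX: Proofs

Order symbols hold almost surely for all large $n$, with nonrandom constants, uniformly in every free parameter. The letters $C$ and $\kappa$ denote large and small positive constants. Put

$$
\delta=\vartheta-\theta_0,\qquad\lambda=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad r=|\delta|+\lambda,\qquad s=|\delta|+\Big(\frac{\log n}n\Big)^{1/2},
$$

and let $\eta=|\delta|^2+n^{-1/10}|\delta|+\omega_n$ be the remainder in (4). Condition 5 gives $h^2=O(\lambda)$, $h+\lambda/h+\lambda^{1/2}=o(n^{-1/10})$, and $h\lambda+\lambda^{3/2}=o(n^{-11/20})$. Since $\lambda\sqrt r\le2\lambda^{3/2}+\lambda^{1/2}|\delta|$, it follows that

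$$
r^2+rh+\lambda\sqrt r+s(h+\lambda/h+|\delta|)=O(\eta),\qquad\eta=o(s),\qquad s\le r. \tag{A.1}
$$

Let $x$ range over the support points whose index $u_0=\theta_0^\top x$ is within a small fixed distance of $\theta_0^\top\mathcal D$. Write $v=\vartheta^\top(X-x)/h$, and call the part of the support where $|v|\le1$ the *window* at $x$. Let
$$
\mathbb K_n[\psi]=\frac1{nh}\sum_iK(v_i)\psi(X_i,Y_i),
$$
and let $\mathbb K[\psi]$ be its expectation with $\vartheta$, $x$, and $\psi$ held fixed. Thus

$$
\mathbb K[q(v)\psi(X)]=\int K(v)q(v)\langle\psi\rangle_\vartheta(\vartheta^\top x+hv)\,dv. \tag{A.2}
$$

Set $W=(1,v,X^\top,c(X))^\top$ and $Z=\mathbb K_n[W\varphi(\varepsilon)]$. For $\alpha\in R^2$, define

$$
\ell_\alpha=\alpha_1+\alpha_2v,\qquad\Psi(\alpha)=\mathbb K_n[(1,v)^\top\varphi(Y-\ell_\alpha)],\qquad\mathcal A=\Big\{\alpha:|\Psi(\alpha)|\le\frac{C_0}{nh}\Big\},
$$

where $C_0=2\sqrt2(d+3)\sup K+1$. Let $\Delta$ be the diameter of $\mathcal A$. A subscript $j$ on these objects means that $x=X_j$.

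**Proof of Theorem 3.1.** We use three groups of bounds, proved in Lemmas 3.4–3.6 below.

First, let $p\ge\lambda^2$, and let each of $\ell,\ell'$ be either $Q$ or an affine function of $X$, with $|\ell-\ell'|\le p$ on the window. Then

$$
\begin{gathered}
(\mathbb K_n-\mathbb K)[W]=O(\lambda),\qquad Z=O(\lambda),\qquad\mathbb K_n[I(|Y-\ell|\le p)]=O(p),\\
(\mathbb K_n-\mathbb K)\big[W\{\varphi(Y-\ell)-\varphi(Y-\ell')\}\big]=O(\lambda\sqrt p).
\end{gathered} \tag{A.3}
$$

Also, for any given array $\beta_i(\vartheta)$ that depends only on the covariates and is Lipschitz in $\vartheta$ with constant $n$,

$$
\sum_i\beta_i(\vartheta)\varphi(\varepsilon_i)=O\Big(1+\Big\{\log n\sum_i|\beta_i(\vartheta)|^2\Big\}^{1/2}\Big). \tag{A.4}
$$

Second, $(\hat a_j^i,h\hat b_j^i)\in\mathcal A_j$, and every $(a,hb)\in\mathcal A$ satisfies

$$
a-Q(x)=O(r),\qquad b-m'(u_0)=O\Big(\frac{|Z|+\lambda\sqrt r}h+h+|\delta|\Big),\qquad\Delta=O(\lambda^2). \tag{A.5}
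$$

Third,

$$
\frac1n\sum_jc(X_j)(|Z_j|^2+\Delta_j)=O\Big(\frac1{nh}\Big). \tag{A.6}
$$

With an extra factor $\log n$, (A.6) is immediate from (A.3) and (A.5). That weaker bound already gives the last assertion of the theorem whenever $nh^4/\log^2n\to\infty$. Lemma 3.6 serves only to remove the logarithm.

*Step 1. One window.* Fix $(a,hb)\in\mathcal A$, let $\theta\in R^d$ satisfy $\theta-\vartheta=O(s)$, and write $\ell^\theta=a+b\theta^\top(X-x)$. Since $\theta_0^\top X=u_0+hv-\delta^\top(X-x)$, on the window we have

$$
Q-\ell^\vartheta=q(v)-m'(u_0)\delta^\top(X-x)+O\{|\delta|(h+|\delta|)\}, \tag{A.7}
$$

where $q(v)=m(u_0+hv)-a-bhv$ is $O(r)$ by (A.5). Hence $Q-\ell^\theta=O(r)$. By Condition 2, $\mathrm E\{\varphi(\varepsilon+t)\mid X\}=g(X)t+O(t^2)$. Therefore (A.3) and (A.1) give

$$
\mathbb K_n[W\varphi(Y-\ell^\theta)]=Z+\mathbb K[Wg\,(Q-\ell^\theta)]+O(\eta). \tag{A.8}
$$

Write $\xi=\xi(u_0)$ and $\tilde Z=\mathbb K_n[(X-\xi)\varphi(\varepsilon)]$. Take (A.8) with weight $X-x$ at $\theta$, and subtract $\xi-x$ times (A.8) with weight $1$ at $\vartheta$. The left side of the subtracted equation is $O(1/(nh))$ by the definition of $\mathcal A$. We obtain

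$$
\mathbb K_n[(X-x)\varphi(Y-\ell^\theta)]=\tilde Z+\mathbb K[g\,(X-\xi)(Q-\ell^\vartheta)]-b\,\mathbb K[g\,(X-x)^{\otimes2}](\theta-\vartheta)+O(\eta).
$$

The definition of $\xi$ says that $\langle g\,(X-\xi)\rangle(u_0)=0$. By (A.2) and Condition 1, the term $q(v)$ in (A.7) consequently contributes only $O\{r(h+|\delta|)\}=O(\eta)$. This is the cancellation of the local fitting error.

In the remaining terms, replace $b$ by $m'(u_0)$ and the kernel expectations by their values on the hyperplane $\theta_0^\top z=u_0$. The cost is $O\{s(h+|\delta|+\lambda/h)\}=O(\eta)$, so

$$
\mathbb K_n[(X-x)\varphi(Y-\ell^\theta)]=\tilde Z-m'(u_0)\{V(u_0)\delta+S(x)(\theta-\vartheta)\}+O(\eta), \tag{A.9}
$$

where $S(x)=\langle g\,(X-x)^{\otimes2}\rangle(u_0)=V(u_0)+\langle g\rangle(u_0)(x-\xi)^{\otimes2}$.

*Step 2. Summing over windows.* The first term of (3) has subgradient $-\Gamma(\theta)$, where

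$$
\Gamma(\theta)=\frac1{n^2}\sum_{i,j}c(X_j)K_h(\vartheta^\top X_{ij})\,\hat b_j^iX_{ij}\,\varphi(Y_i-\hat a_j^i-\hat b_j^i\theta^\top X_{ij}).
$$

In window $j$, replace all the fits by a single $(a_j,hb_j)\in\mathcal A_j$. The multiplier $\hat b_j^i$ changes by at most $\Delta_j/h$. The argument of $\varphi$ changes by at most $p=C\lambda^2(1+s/h)$, which costs $O(p)=O(\eta)$ by (A.3).

Now apply (A.9), whose right side is $O(|Z_j|+s)$, and replace the multiplier $b_j$ by $m'(U_j)$. By (A.5) and (A.1), this costs $O(|Z_j|^2/h+\eta)$. By (A.6), all these errors average to $O(\eta)$.

The averages of $c(X_j)m'(U_j)^2V(U_j)$ and $c(X_j)m'(U_j)^2S(X_j)$ do not involve $\vartheta$. By Hoeffding's inequality they equal $A+O(s)$ and $A+B+O(s)$. Interchanging the sums in the term containing $\tilde Z_j$ gives

$$
\Gamma(\theta)=\frac1n\sum_i\varphi(\varepsilon_i)w_i(\vartheta)-A\delta-(A+B)(\theta-\vartheta)+O(\eta),
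$$

where

$$
w_i(\vartheta)=\frac1n\sum_jK_h(\vartheta^\top X_{ij})c(X_j)m'(U_j)\{X_i-\xi(U_j)\}.
$$

Only terms with $U_j-U_i=O(h+|\delta|)$ contribute to $w_i(\vartheta)$, and $m'$ and $\xi$ are Lipschitz. The first bound in (A.3), at $x=X_i$, therefore gives $w_i(\vartheta)-w(X_i)=O(h+r)$. If $X_i$ is outside the range allowed for $x$, both weights vanish. Applying (A.4) to these differences yields

$$
\Gamma(\theta)=T_n-A\delta-(A+B)(\theta-\vartheta)+O(\eta). \tag{A.10}
$$

*Step 3. Locating the minimizer.* Since $\theta_0^\top\xi(u)=u$, we have $A\theta_0=B\theta_0=0$ and $\theta_0^\top T_n=0$. The matrix $V(u)$ is positive definite on $\theta_0^\perp$, because $gf$ defines a nonzero absolutely continuous measure on the hyperplane. By Condition 3, $H-B=A_0$ is positive definite. As $B$ is positive semidefinite, the assertions about $H$ and $\Sigma_1$ follow.

Let $\theta^\circ=\vartheta+H^{-1}(T_n-A\delta)$. By (A.4), $T_n=O\{(\log n/n)^{1/2}\}$. Thus $\theta^\circ-\vartheta$ is $O(s)$ and orthogonal to $\theta_0$, which gives $|\theta^\circ|=1+O(s^2)=1+O(\eta)$.

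For $|\theta-\theta^\circ|\le s$, (A.10) shows that $F$ has the subgradient
$$
-\Gamma(\theta)+\vartheta\vartheta^\top(\theta-\vartheta)=H(\theta-\theta^\circ)+O(\eta).
$$
Integrating along a segment,

$$
F(\theta)-F(\theta^\circ)=\tfrac12(\theta-\theta^\circ)^\top H(\theta-\theta^\circ)+O(\eta|\theta-\theta^\circ|).
$$

At the unit vector $\theta^\circ/|\theta^\circ|$ this difference is at most $C\eta^2$. For a large enough constant $C'$, it exceeds $C\eta^2$ on the sphere $|\theta-\theta^\circ|=C'\eta$, and by convexity also beyond that sphere. Every minimizer over $\Theta$ or over $R^d$ is therefore $\theta^\circ+O(\eta)$, and normalization preserves this. Finally,

$$
\theta^\circ-\theta_0=H^{-1}B\delta+H^{-1}T_n+\theta_0\theta_0^\top\delta,
$$

and $\theta_0^\top\delta=-|\delta|^2/2$. This proves (4). ■

**Proof of Theorem 3.2.** The matrix $\Sigma_1$ is self-adjoint for the inner product defined by $H$, so its norm for that inner product is less than one. The vector $\delta^*=A_0^{-1}T_n$ is $O\{(\log n/n)^{1/2}\}$ and solves $\delta^*=\Sigma_1\delta^*+H^{-1}T_n$.

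Let $y_k$ be the $H$-norm of $\theta^{(k)}-\theta_0-\delta^*$, and apply Theorem 3.1 with the larger radius $\varrho_n^{1/2}+n^{-1/4}$. While the iterates remain within this radius,
$$
y_{k+1}\le\gamma y_k+C\omega_n
$$
for a fixed $\gamma<1$. By induction, $y_k\le\gamma^ky_0+C\omega_n/(1-\gamma)$, and the iterates never leave. This proves the first assertion. The second follows from the central limit theorem for $T_n$, since $\mathrm E\{\varphi(\varepsilon)^2\mid X\}=4\tau(1-\tau)$. ■

**Proof of Theorem 3.3.** Take $\vartheta=\hat\theta$, so that $\delta=O\{(\log n/n)^{1/2}\}$. The fit $(a,hb)$ lies in $\mathcal A$ by Lemma 3.5. In the first coordinate of (A.8), at $\theta=\vartheta$, substitute

$$
Q-\ell^\vartheta=m(u_0)-a+\{m'(u_0)-b\}hv+\tfrac12m''(u_0)h^2v^2+O(h^3+|\delta|).
$$

By (A.2), (A.5), and the symmetry of $K$,

$$
\langle g\rangle(u_0)\Big\{a-m(u_0)-\tfrac12h^2m''(u_0)\int v^2K\Big\}=\mathbb K_n[\varphi(\varepsilon)]+o\{(nh)^{-1/2}\}.
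$$

Replacing $\vartheta$ by $\theta_0$ changes $O(nh)$ of the weights $K(v_i)$, each by $O(|\delta|/h)$. By (A.4), the right side changes by $O\{\lambda|\delta|/h+1/(nh)\}$, which is negligible. Lyapunov's central limit theorem completes the proof. ■

**LEMMA 3.4.** *Under Conditions 1–5, the bounds (A.3) and (A.4) hold.*

**Proof.** We use two classical inequalities. Hoeffding's (1963) inequality states that a sum of independent variables with ranges of lengths $l_i$ differs from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum l_i^2)$.

The relative deviation inequality of Vapnik and Chervonenkis (see Boucheron, Bousquet, and Lugosi, 2005, Thm. 5.1) concerns the empirical measure $P_n$ of an i.i.d. sample from $P$. If a class of sets cuts out at most $\mathbb S(2n)$ subsets from any $2n$ points, then, with probability at least $1-8\mathbb S(2n)e^{-nt^2/4}$, all its members $E$ satisfy
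$$
|P_nE-PE|\le t\max(P_nE,PE)^{1/2}.
$$

Apply this to the intersections of at most five open or closed half-spaces in the variable $(X,Y,\varepsilon,c(X))$. For this class $\mathbb S$ grows polynomially. Taking $t^2=C\log n/n$ and using the Borel–Cantelli lemma gives

$$
P_nE-PE=O\big\{(PE\cdot\log n/n)^{1/2}+\log n/n\big\}. \tag{A.11}
$$

Each coordinate of $K(v)W$ has the form $k(v)y$. Here $k$ is Lipschitz and vanishes outside $[-1,1]$, and $y$ is $1$, $c(X)$, or a coordinate of $X$. We have

$$
k(v)=\int_{-1}^1k'(t)I(t\le v\le1)\,dt,\qquad y=\int_0^C\{I(y>t)-I(y<-t)\}\,dt.
$$

Let $E$ be an intersection of at most two half-spaces with $P(E\mid X)\le Cp$ on the window, where $p\ge\lambda^2$. The window has probability $O(h)$, so integrating (A.11) gives
$$
(\mathbb K_n-\mathbb K)[WI_E]=O(\lambda\sqrt p+\lambda^2)=O(\lambda\sqrt p).
$$
For the first two bounds in (A.3), take $p=1$ and let $E$ be the whole space or $\{\varepsilon\le0\}$. For the other two, take $\{|Y-\ell|\le p\}$, $\{\ell<Y\le\ell'\}$, and $\{\ell'<Y\le\ell\}$. These sets are admissible because $Y-Q=\varepsilon$ and $f_\varepsilon$ is bounded.

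For (A.4), condition on the covariates and apply Hoeffding's inequality at each point of an $n^{-3}$-net of $\Theta_n$ of polynomial size. A union bound and the Borel–Cantelli lemma give the claim on the net. Moving to the nearest net point changes both sides by $o(1)$. ■

**LEMMA 3.5.** *Assume Conditions 1–5, and let $L(\alpha)=\sum_lK(v_l)\rho(Y_l-\alpha_1-\alpha_2v_l)$. Almost surely, for $|\zeta|\le1$, the set $\mathcal A$ contains every minimizer of $L(\alpha)+\zeta^\top\alpha$, also when up to two terms of $L$ are deleted. Moreover, (A.5) holds.*

**Proof.** Since $(X,Y)$ has a density, almost surely no hyperplane contains $d+2$ observations. At a minimizer, some choice of subgradients of the summands adds up to zero. This sum differs from $-nh\Psi$ only through $\zeta$, the deleted terms, and at most $d+1$ zero residuals. Each such term contributes at most $2\sqrt2\sup K$, which proves the first claim.

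Put
$$
G(t,z)=\mathrm E\{\varphi(\varepsilon+t)\mid X=z\}=2\int_{-t}^0f_\varepsilon(y\mid z)\,dy.
$$
The mean of $\Psi(\alpha)$ is $M(\alpha)=\mathbb K[(1,v)^\top G(Q-\ell_\alpha,X)]$. Near $t=0$, the derivative $\partial G/\partial t$ is bounded away from zero. So is $f_\vartheta$ on the window. Hence

$$
(\alpha-\alpha')^\top\{M(\alpha')-M(\alpha)\}\ge\kappa|\alpha-\alpha'|^2 \tag{A.12}
$$

whenever $\ell_\alpha$ and $\ell_{\alpha'}$ are within $o(1)$ of $Q$ on the window.

We next find a point where $M$ is small. Let $Q_0(z)=m\{u_0-\delta^\top(z-x)\}$. By the intermediate value theorem there is $a^*=Q(x)+O(|\delta|)$ for which $\psi(z)=G\{Q_0(z)-a^*,z\}$ satisfies $\langle\psi\rangle_\vartheta(\vartheta^\top x)=0$. Since $\|Q_0-a^*\|=O(|\delta|)$, Condition 2 gives $\|\psi\|=O(|\delta|)$.

Put $\alpha^*=(a^*,hm'(u_0))$. On the window, $Q-\ell_{\alpha^*}=Q_0-a^*+O\{h(h+|\delta|)\}$. Thus (A.2) and Condition 1 give
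$$
M(\alpha^*)=O\{h(h+|\delta|)\}.
$$

For a unit vector $e$ and $0<R=o(1)$, (A.3) and (A.12) now yield

$$
e^\top\Psi(\alpha^*+Re)\le|Z|+Ch(h+|\delta|)+C\lambda\sqrt{r+R}-\kappa R.
$$

We have $C\lambda\sqrt R\le\kappa R/2+O(\lambda^2)$ and $1/(nh)\le\lambda^2\le\lambda\sqrt r$. The right side is therefore below $-C_0/(nh)$ when $R$ is a large constant multiple of $|Z|+h(h+|\delta|)+\lambda\sqrt r$. The left side is nonincreasing in $R$, so $\mathcal A$ lies within this distance of $\alpha^*$. This proves the first two bounds in (A.5).

Finally, let $\alpha,\alpha'\in\mathcal A$ with $p=|\alpha-\alpha'|\ge\lambda^2$. By (A.12) and (A.3), $\kappa p\le2C_0/(nh)+C\lambda\sqrt p$. Hence $p=O(\lambda^2)$. ■

**LEMMA 3.6.** *Under Conditions 1–5, the bound (A.6) holds.*

**Proof.** We bound $\Delta$ by the size of a few small residuals and then average over disjoint windows. Put $N=nh$. Choose disjoint closed intervals $J_1,J_2$ of positive length on which $K$ is positive. A nonzero affine function of $v$ cannot vanish in both. By compactness, we can take $\kappa$ so small that $K\ge\kappa$ on both intervals and that, for every unit $e\in R^2$, $|e_1+e_2v|\ge\kappa$ throughout one of them.

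By (A.11), eventually every window has at least $\kappa N$ observations with $v$ in each of $J_1,J_2$, and at most $CN$ observations have $|v|\le2$. Condition on covariates with these properties. Fix $\vartheta$ in the $n^{-3}$-net of $\Theta_n$, and fix $x=X_j\in\mathcal D$.

*Step 1. Residuals near the fitted line.* Draw $\zeta$ uniformly from the unit disk, independently of the data and separately for each $(n,\vartheta,j)$. The function $L(\alpha)+\zeta^\top\alpha$ is coercive. Its minimizers form the subdifferential at $-\zeta$ of the convex conjugate of $L$, and a convex function is differentiable almost everywhere in the interior of its domain (Rockafellar, 1970, Thms. 23.5 and 25.5). So there is almost surely a unique minimizer $\hat\alpha$. Since $L$ is piecewise linear, its line passes through two observations, and almost surely through no third.

By the first-order condition, whether the line through a given pair is optimal depends only on the covariates, $\zeta$, and the signs of the other residuals. Condition further on $\zeta$, the optimal pair, its two responses, and these signs. The remaining responses in the window are then independent, each with its original law conditioned on a half-line.

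Form four groups of observations according to whether $v\in J_1$ or $v\in J_2$, and whether the residual is positive or negative. Call the window *regular* if each group has at least $\kappa N$ members and $|Q-\ell_{\hat\alpha}|\le\kappa$ on the window. This event is determined by the conditioning variables. For small enough $\kappa$, Lemma 3.5 and (A.11) show that eventually all windows are regular. Also, by Condition 2, the absolute residual of each group member in a regular window has conditional density at least $\kappa$ on $(0,\kappa)$.

Fix an integer $k>(C_0+2)/\kappa^2$. Let $\sigma$ be the largest, over the four groups, of the $k$th smallest absolute residual. In a regular window, for $y\le\log^2n$, the conditional probability that $N\sigma>y$ is at most

$$
4P\{\mathrm{Bin}(\lceil\kappa N\rceil,\kappa y/N)<k\}\le4e^ke^{-\kappa^2y/2}.
$$

Define $R_j=\min(N\sigma+N|Z_j|^2,\log^2n)$ if the window is regular, and $R_j=0$ otherwise. A variance calculation gives $\mathrm E(N|Z_j|^2\mid X_1,\dots,X_n)\le C$. Hence
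$$
\mathrm E(R_j\mid X_1,\dots,X_n)\le C.
$$

*Step 2. From residuals to the diameter.* We claim that, in a regular window and for every $\tilde\vartheta\in\Theta_n$ within $n^{-3}$ of $\vartheta$,

$$
N\{|Z_j(\tilde\vartheta)|^2+\Delta_j(\tilde\vartheta)\}\le C(R_j+1). \tag{A.13}
$$

If $R_j=\log^2n$, this follows from (A.3) and (A.5). Otherwise the bound for $Z_j$ follows from the Lipschitz continuity of $K$, and it remains to bound $\Delta_j$.

Put $t=2\sigma/\kappa+1/n$ and take a unit vector $e$. Moving from $\hat\alpha$ to $\hat\alpha+te$ shifts the line by at least $\kappa t$, in a single direction, over one of $J_1,J_2$. The line therefore crosses at least $k$ observations and passes each by at least $\kappa t/2$. The slope of $\rho$ jumps by $2$ at zero, so each crossing adds at least $\kappa^2t$ to the linear approximation of $L$ along this ray. The directional derivative of $L$ at $\hat\alpha$ is at least $-|\zeta|\ge-1$. Hence

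$$
L(\hat\alpha+te)-L(\hat\alpha)\ge(\kappa^2k-1)t.
$$

Replacing $\vartheta$ by $\tilde\vartheta$ changes the left side by $O(n^{-2}/h)\le t$, so it still exceeds $C_0t$. By convexity, all subgradients of the perturbed criterion at distance at least $t$ from $\hat\alpha$ have norm greater than $C_0$. Since $-N\Psi$ is a subgradient, $\Delta_j(\tilde\vartheta)\le2t$. This proves (A.13).

*Step 3. Averaging.* Order the points $X_j\in\mathcal D$ by $\vartheta^\top X_j$, and divide them into classes by rank modulo $\lceil CN\rceil+1$. There are $O(N)$ classes, each with $O(1/h)$ members. Within a class the windows are disjoint, so the $R_j$ are independent given the covariates.

By Hoeffding's inequality, a class sum exceeds its conditional mean by more than $1/h$ with probability at most $2\exp\{-\kappa/(h\log^4n)\}$. This is summable in $n$, even after a union bound over the classes and the net. Therefore $\sum_jR_j=O(N/h)=O(n)$, almost surely and uniformly on the net. Together with (A.13), this proves (A.6), a statement that does not involve the auxiliary variables $\zeta$. ■
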